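# Superexponential Estimation Errors near the Capacity Boundary of Noiseless Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zafzouf, Nair and Farokhi showed that linear plants can be estimated with bounded errors over a multiple access channel (MAC) when their entropy vector lies inside the zero-error capacity region. This paper asks how small the bound can be. We consider a finite noiseless two-user MAC and two scalar plants, one seen by both sensors and one by a single sensor. The private entropy lies $\varepsilon$ below a boundary point with positive rates and a supporting slope in $(-1,0)$. Under an explicit single-letter condition, the least worst-case error for the common plant, over all causal coders and estimators that keep both errors bounded, is $2^{(\kappa+o(1))\varepsilon^{-1}\log\varepsilon^{-1}}$. We determine $\kappa$. When the condition fails, the error is $2^{O(1/\varepsilon)}$. For the binary adder channel in this setting, the superexponential law holds along the open curved arc of the boundary, while the error is polynomial in $1/\varepsilon$ along the two open flat sides.

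## I. Introduction

When several sensors share a wireless medium, simultaneous transmission can support more unstable dynamics than time division. For safety-critical systems, Zafzouf, Nair and Farokhi [1] quantified this benefit. Bounded estimation errors require the vector of topological entropies to lie in the zero-error capacity region $\mathcal C_0$ of the channel, and they are attainable in its interior.

A guarantee of this kind is useful only if the bound is of reasonable size. The scheme in [1] uses block codes, and the plants diverge exponentially while a block is in transit. The conclusion of [1] therefore asks for more refined schemes, such as those based on zooming, with better performance. How much can any scheme gain? In particular, can the error be kept polynomial in the reciprocal of the distance to the boundary of $\mathcal C_0$? We show that it cannot, even on the binary adder channel (BAC) used as the example in [1].

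### A. Noiseless MACs & the Gap to Capacity

Consider first a scalar plant of entropy $\log M-\varepsilon$ and a noiseless point-to-point link with $M$ symbols. Dividing the uncertainty interval into $M$ parts at each step gives an error $O(1/\varepsilon)$.

A noiseless MAC has output $Y=f(S,U)$, where $S$ and $U$ are the inputs of sensors 1 and 2. The BAC is $Y=S+U$ with binary inputs and integer addition. Although there is no noise, the output $Y=1$ hides $U$. Sensor 1 thus erases symbols of sensor 2, and sensor 2 does not know which ones. Resolving these erasures takes time, and this delay determines the estimation error.

### B. Literature Overview

Zero-error capacity was identified as the threshold for bounded estimation by Matveev and Savkin [2], and in a nonstochastic framework by Nair [3]. Extensions cover MACs [1] and finite-state channels [4]. These threshold theorems do not determine the optimal error near the threshold. Adaptive quantizers and performance bounds for noiseless links are treated in [5], [6].

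The Shannon region of a MAC with a common message is due to Slepian and Wolf [7]. Ordentlich and Shayevitz [8] used it to bound the zero-error region of the BAC, and the arc in Section V corresponds to one of their constraints. Recent bounds for two private messages appear in [9], [10]. Vanroose [11] constructed zero-error codes for the binary switching channel, in which one user erases the other's symbols. These works concern asymptotic rates, with no decoding deadline.

We borrow several techniques. Embedding messages in the disturbance, so that an error bound becomes a deadline, is due to Sahai and Mitter [12]. Anti-concentration of information densities is a standard source of $\frac12\log n$ terms for block codes [13]. The counter in our construction is a version of the running digital sum in constrained coding [14]. We know of no earlier lower bound on the worst-case estimation error, over a fixed finite channel, that is superpolynomial in $1/\varepsilon$.

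### C. Overview of Main Result

Let a scalar plant of entropy $h_0$ be seen by both sensors, and one of entropy $h_1$ by sensor 1 only. Let $D(h_0,h_1)$ be the least worst-case error under disturbances of magnitude at most 1. For the BAC and fixed $h_0\in(1/2,2/3)$, the threshold for $h_1$ is the binary entropy $H_b(h_0)$. We prove that, as $\varepsilon\downarrow0$,

$$
\log D\big(h_0,H_b(h_0)-\varepsilon\big)\sim\frac{h_0}{2}\log\frac{2(1-h_0)}{h_0}\cdot\frac1\varepsilon\log\frac1\varepsilon. \tag{1}
$$

This follows from a dichotomy for finite noiseless two-user MACs with the same observation pattern, at boundary points with positive rates and a supporting slope in $(-1,0)$ (Theorem 3).

The main step is an entropy inequality (Theorem 1). Under the single-letter condition, recovering $L$ inputs of sensor 2 from the outputs in a window costs order $\log L$ bits in that window. The inequality requires no block structure, so it applies to every window of every causal scheme. A variable-rate tree code attains the same constant (Theorem 2).

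### D. Structure of the Paper

Section II collects preliminaries. Section III treats communication with a deadline, and Section IV applies it to state estimation. Section V evaluates the results for the BAC, and Section VI concludes.

### E. Notation

Logarithms are in base 2, and $[m:n]=\{m,\dots,n\}$. Probability and Shannon entropy serve only as proof tools: all error guarantees are worst-case. The positive constants $c,C$ may change between occurrences. They, and the constants in $O(\cdot)$, depend only on the channel, the boundary point and its slope, and the integer $K$ where one has been fixed.

## II. Preliminaries of Noiseless MACs

### A. Weighted Sum Rate

All alphabets are finite. Let $\mathcal Y_u=\{f(s,u):s\in\mathcal S\}$ be the set of outputs available to sensor 1 when sensor 2 sends $u$, and let $\mathcal Y=\bigcup_u\mathcal Y_u$. For a word $u$, put $\mathcal Y_u=\prod_i\mathcal Y_{u_i}$.

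Let $\mathcal P$ be the set of laws of a pair of letters $(U,Y)$ with $Y\in\mathcal Y_U$. Fix $a\in(0,1)$, and define

$$
F(P)=aI(U;Y)+H(Y|U)=aH(Y)+(1-a)H(Y|U),\qquad g=\max_{P\in\mathcal P}F(P).
$$

**Lemma 1.** *All maximizers of $F$ have the same output law $q$, which is positive on $\mathcal Y$. Define $\nu$ and $\iota$ by*

$$
a\log\frac1{q(y)}+(1-a)\log\frac1{\nu(y)}=g,\qquad \iota(y)=\log\frac{\nu(y)}{q(y)}. \tag{2}
$$

*Then $\nu(\mathcal Y_u)\le1$ for every letter $u$. If $P$ is a maximizer with input marginal $p$, then $P(y|u)=\nu(y)$ whenever $p(u)>0$ and $y\in\mathcal Y_u$. Moreover,*

$$
\nu(y)=2^{-g+a\iota(y)},\qquad p\{u:y\in\mathcal Y_u\}=2^{-\iota(y)}. \tag{3}
$$

*Proof.* See Appendix A. ∎

We extend $p,q,\nu$ to words by multiplication, and $\iota$ by addition. By the lemma, all maximizers give the same rates

$$
R_0=I(U;Y)=\mathbb E_q\,\iota(Y),\qquad R_1=H(Y|U)=g-aR_0.
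$$

**Definition 1 (Dispersiveness).** A letter $u$ is *dispersive* if $\iota$ is not constant on $\mathcal Y_u$. The weight $a$ is *dispersive* if every maximizer gives positive probability to a dispersive letter. Equivalently, no maximizer makes $Y$ uniform on $\mathcal Y_U$ given $U$.

If $a$ is dispersive, then $R_1>0$, because a dispersive letter has at least two outputs. Also $R_0>0$, because independence of $U$ and $Y$ would force $\iota\equiv0$.

### B. Sums of Independent Variables

**Lemma 2.** *Let $T$ be a sum of $L$ independent variables whose laws belong to a fixed finite family of finitely supported laws. Suppose at least $cL$ of them are nonconstant.*

1. *Every unit interval has probability at most $C/\sqrt L$.*
2. *For each $B$ there is a positive integer $\Delta$ such that, for all large $L$, we have $\Pr(x\le T<x+\Delta)\ge1/\sqrt L$ whenever $|x-\mathbb ET|\le B\sqrt L$.*

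*Proof.* By the Berry–Esseen theorem [15, Ch. XVI], the distribution function of $T$ differs from the Gaussian one with the same mean and variance by at most $6\sum_i\mathbb E|T_i-\mathbb ET_i|^3/(\operatorname{Var}T)^{3/2}$. Here $\operatorname{Var}T=\Theta(L)$, so this is $O(L^{-1/2})$. The Gaussian density is $O(L^{-1/2})$ everywhere, and $\Omega(L^{-1/2})$ within $(B+1)\sqrt L$ of its mean. This gives the first claim, and the second for a sufficiently large constant $\Delta$. ∎

## III. Error-Free Communication with a Deadline

### A. System Model

Time is divided into *blocks* of length $L$ and *frames* of $K$ blocks. Both encoders have access to a bit stream 0, and encoder 1 also has access to a bit stream 1.

A *streaming code* reads some bits from each stream at the start of each block. Its channel inputs depend only on the bits read so far. The number of bits read may vary, but the number taken from stream 0 must depend on that stream alone.

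The code is *zero-error* if, at the end of each frame, the receiver knows every bit read so far and the block in which it was read. It *sustains* $(h_0,h_1)$ if, for every $r$, any $r$ consecutive blocks read at least

$$
r(Lh_i+1)-2LR_i \tag{4}
$$

bits from stream $i$, for $i=0,1$. This structure is used only for achievability.

### B. Rate Loss Caused by a Deadline

**Theorem 1.** *Let $a$ be dispersive, $L$ sufficiently large, and $n\ge L$. Let $U,Y$ be any random words of length $n$ with $Y\in\mathcal Y_U$, such that the first $L$ letters of $U$ are a function of $Y$. Then, with $C$ independent of $n$,*

$$
aH(Y)+(1-a)H(Y|U)\le ng-(1-a)\big(\tfrac12\log L-\log\log L\big)+C. \tag{5}
$$

**Theorem 2.** *Suppose $R_0,R_1>0$.*

1. *If $a$ is dispersive, then for each fixed $K\ge2$ and all large $L$ there is a zero-error streaming code that sustains*
$$
\Big(R_0,\ R_1-\frac{(1-a)\log L}{2KL}-\frac CL\Big).
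$$
2. *If $a$ is not dispersive, then for $K=1$ and all large $L$ there is one that sustains $(R_0,R_1-C/L)$.*

*Proof.* See Section III-C, and Appendix B for Theorem 2(2). ∎

**Remark 1.** Every zero-error code with common rate $r_0$ and first private rate $r_1$ satisfies $ar_0+r_1\le g$. To see this, freeze any second private message, take uniform messages, and use subadditivity of entropy. Running the codes of Theorem 2 for many frames gives block codes with rates approaching $(R_0,R_1)$. Hence $(R_0,R_1,0)$ lies on the boundary of $\mathcal C_0$, with supporting slope $-a$.

### C. Proofs of Theorems 1 and 2

#### 1) Converse

Write $U=(U',U'')$ and $Y=(Y',Y'')$, where $U'$ and $Y'$ have length $L$. Let $P$ be the joint law, and put

$$
\alpha=\mathbb E\log\frac{P(Y)}{q(Y)},\qquad\beta=\mathbb E\log\frac{P(Y|U)}{\nu(Y)}.
$$

Both are nonnegative by Lemma 1. By (2),

$$
\Gamma:=ng-aH(Y)-(1-a)H(Y|U)=a\alpha+(1-a)\beta.
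$$

We may assume $\Gamma\le\log L$, since otherwise (5) holds. Thus $\alpha+\beta=O(\log L)$. We shall find a statistic that is concentrated under $P$ but spread out under the reference measure in $\beta$.

*a) Dispersive letters are frequent.* By compactness there are $c,\gamma>0$ such that $F\le g-\gamma$ for every law in $\mathcal P$ that gives the dispersive letters total mass below $c$. Let $G$ be the event that $U'$ contains at least $cL$ dispersive letters.

The joint type $\tau$ of $(U',Y')$ takes polynomially many values. The usual bounds on the sizes of type classes therefore give

$$
aH(Y')+(1-a)H(Y'|U')\le L\,\mathbb EF(\tau)+O(\log L)\le Lg-L\gamma P(G^c)+O(\log L).
$$

By subadditivity, each remaining coordinate contributes at most $g$. Thus $\Gamma\ge L\gamma P(G^c)-O(\log L)$, and

$$
P(G^c)=O\big((\log L)/L\big). \tag{6}
$$

*b) A concentrated statistic.* On the pairs $(u,y)$ with $P(u)>0$ and $y\in\mathcal Y_u$, define

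$$
\mu(u,y)=P(u)\nu(y),\qquad Z(u,y)=\iota(y)+\log P\big(U'=u',\ y''\in\mathcal Y_{U''}\big).
$$

The measure $\mu$ has mass at most 1, and $\beta=\mathbb E\log\big(P(U,Y)/\mu(U,Y)\big)$.

Write $U'=\phi(Y)$. For each $y$ with $P(y)>0$, consider the cell $\{(u,y):u'=\phi(y)\}$. Its $P$-mass is $P(y)$. Since $y'\in\mathcal Y_{\phi(y)}$, its $\mu$-mass is

$$
\rho(y)=\nu(y)\,P\big(U'=\phi(y),\ y''\in\mathcal Y_{U''}\big).
$$

The cells are disjoint, so $\sum_y\rho(y)\le1$. The log-sum inequality gives $\mathbb E\log(P(Y)/\rho(Y))\le\beta$. Furthermore, almost surely,

$$
Z(U,Y)=\log\frac{\rho(Y)}{q(Y)}=\log\frac{P(Y)}{q(Y)}-\log\frac{P(Y)}{\rho(Y)}.
$$

Each of the last two logarithms has a negative part of mean at most 1, because $\log x\le x$. Hence $\mathbb E|Z|\le\alpha+\beta+4$.

An integer variable $N$ satisfies $H(N)\le\log(1+\mathbb E|N|)+O(1)$, by comparison with a two-sided geometric law. It follows that

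$$
H(\lfloor Z\rfloor)\le\log\log L+O(1). \tag{7}
$$

*c) The same statistic under $\mu$.* Fix $u$ in $G$ and fix $y''$. Then $Z$ equals $\iota(y')$ plus a constant. Normalizing $\nu$ on each $\mathcal Y_{u_i}$ only increases masses, and makes the letters of $y'$ independent. Apply Lemma 2(1), and sum over $y''$ and $u$, to obtain

$$
\mu\big(G,\ \lfloor Z\rfloor=z\big)\le C/\sqrt L\qquad\text{for every integer }z.
$$

Let $J=\lfloor Z\rfloor$ on $G$, and let $J$ be an extra symbol on $G^c$. Then $H(J)\le H(\lfloor Z\rfloor)+1$. The log-sum inequality, (6) and (7) yield

$$
\beta\ge\sum_jP(J=j)\log\frac{P(J=j)}{\mu(J=j)}\ge P(G)\log\frac{\sqrt L}{C}-H(J)\ge\tfrac12\log L-\log\log L-O(1).
$$

Since $\Gamma\ge(1-a)\beta$, Theorem 1 follows. ∎

#### 2) Achievability

Prescribing $\iota(y)$ in a block to within a constant costs about $\frac12\log L$ bits. We recover these bits by letting the prescribed value carry data. It carries data from stream 1 in every block except the last of each frame, where it carries data from stream 0.

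*a) Output levels.* Fix a maximizer with input marginal $p$. Let $\mathcal T$ consist of the words $u\in(\operatorname{supp}p)^L$ that have at least $cL$ dispersive letters and satisfy

$$
\Big|\sum_{y\in\mathcal Y_u}\nu(y)\iota(y)-LR_0\Big|\le B\sqrt L.
$$

By Chebyshev's inequality, suitable constants $c,B$ give $p(\mathcal T)\ge1/2$ for large $L$. Take $\Delta$ from Lemma 2(2), with $B+2$ in place of $B$, and set

$$
b=\lfloor\log(\sqrt L/\Delta)\rfloor,\qquad m=2^b,\qquad t=\lceil LR_0-b/K\rceil+1.
$$

The *level* of $y\in\mathcal Y^L$ is $\lfloor(\iota(y)-t)/\Delta\rfloor$. For $u\in\mathcal T$ and $|\ell|<m$, let $\mathcal N(u,\ell)$ be the set of words of level $\ell$ in $\mathcal Y_u$. Lemma 2 gives $\nu(\mathcal N(u,\ell))\ge L^{-1/2}$. By (3),

$$
|\mathcal N(u,\ell)|\ge N_\ell:=L^{-1/2}\,2^{Lg-a(t+\Delta\ell+\Delta)}, \tag{8}
$$

and the uniform law on $\mathcal N(u,\ell)$ is pointwise at most $2^\Delta\sqrt L\,\nu$.

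Let $\bar U$ have the law $p$ conditioned on $\mathcal T$. By (3), every $y$ of level $\ell$ satisfies

$$
\Pr(y\in\mathcal Y_{\bar U})\le2^{1-t-\Delta\ell}. \tag{9}
$$

Let $\omega$ be the fraction of $\mathcal N(u,\ell)$ that lies in $\mathcal Y_{\bar U}$. We claim that, for some $c_1>0$ and all large $L$,

$$
\mathbb E\omega\le2^{1-t-\Delta\ell},\qquad\mathbb E\omega^2\le2^{-t-\Delta\ell-c_1L}. \tag{10}
$$

The first bound follows from (9). For the second, define $\pi(y,z)=p\{\tilde u:y,z\in\mathcal Y_{\tilde u}\}$ on letters, so that $\pi(y,y)=2^{-\iota(y)}$. Expanding $\omega^2$ as an average over pairs of outputs gives

$$
\mathbb E\omega^2\le2\cdot4^\Delta L\cdot2^{-t-\Delta\ell}\prod_{i=1}^L\ \sum_{y,z\in\mathcal Y_{u_i}}\nu(y)\nu(z)\frac{\pi(y,z)}{\pi(y,y)}.
$$

Each factor of the product is at most 1. If $u_i$ is dispersive, it has outputs $y,z$ with $\pi(y,z)\le\pi(z,z)<\pi(y,y)$, so its factor is a constant below 1. There are at least $cL$ such factors, which proves (10).

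*b) Codebook generation.* Put $k_0=0$, and $k_j=jt+\lfloor t/2\rfloor$ for $1\le j<K$. Assign an independent copy $u(w)$ of $\bar U$ to each binary string $w$ whose length is one of $k_1,\dots,k_{K-1}$, or is $Kt+\Delta\sigma$ for an integer $|\sigma|<m$. For large $L$ the latter lengths exceed $k_{K-1}$.

Call a sequence of output blocks $(y_1,\dots,y_j)$, $j<K$, *admissible* if its levels and their partial sums $\sigma_1,\dots,\sigma_j$ all have magnitude below $m$. Its *list* $\Lambda_j$ consists of the strings $w$ of length $k_j$ with $y_i\in\mathcal Y_{u(w_{1:k_i})}$ for all $i\le j$. With probability tending to 1, all admissible sequences satisfy

$$
|\Lambda_j|\le B_j:=4^j\,2^{k_j-jt-\Delta\sigma_j}. \tag{11}
$$

Indeed, (11) holds for $j=0$, with $\sigma_0=0$. Condition on the codewords of strings of length at most $k_{j-1}$, and suppose (11) holds at stage $j-1$. By (9), $|\Lambda_j|$ is then binomial with mean at most $B_j/2$. It exceeds $B_j$ with probability at most $\exp(-B_j/6)$. Since $B_j\ge2^{\lfloor t/2\rfloor-\sqrt L}$, a union bound over the $2^{O(L)}$ sequences applies.

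Fix these codewords so that (11) holds. Consider an admissible sequence of $K-1$ blocks and a final level $\ell$ with $|\ell|<m$ and $|\sigma_{K-1}+\ell|<m$. Let $\Lambda$ contain all extensions of strings in $\Lambda_{K-1}$ to length $Kt+\Delta(\sigma_{K-1}+\ell)$. Then

$$
|\Lambda|\le4^{K-1}2^{t+\Delta\ell}.
$$

The *load* of $y$ is the number of $w'\in\Lambda$ with $y\in\mathcal Y_{u(w')}$. Fix $w\in\Lambda$ and condition on $u(w)$. The average load over $\mathcal N(u(w),\ell)$ is $1+\sum_{w'\ne w}\omega_{w'}$, where the $\omega_{w'}$ are independent copies of $\omega$. By (10), their means sum to at most $4^K$, and their second moments to at most $\eta=4^K2^{-c_1L}$.

For $s\ge0$ and $\omega\in[0,1]$, we have $e^{s\omega}\le1+s\omega+e^s\omega^2$. Markov's inequality with $e^s=1/\eta$ therefore gives

$$
\Pr\Big(\sum_{w'\ne w}\omega_{w'}\ge4^K+x\Big)\le e\,\eta^x.
$$

There are $2^{O(L)}$ choices of the sequence, $\ell$ and $w$. Taking $x$ to be a large constant, we obtain a codebook for which all these average loads are at most a constant $C_1$.

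Each $w\in\Lambda$ now has at least $N_\ell/2$ outputs in $\mathcal N(u(w),\ell)$ of load at most $2C_1$. Any $r$ strings together have at least $rN_\ell/(4C_1)$ such outputs. Hall's theorem provides pairwise disjoint sets $\mathcal D_w\subseteq\mathcal N(u(w),\ell)$, $w\in\Lambda$, each of size $2^{n(\ell)}$, where

$$
n(\ell)=\Big\lfloor\log\frac{N_\ell}{4C_1}\Big\rfloor=Lg-at-a\Delta\ell-b-O(1). \tag{12}
$$

These sets may depend on the preceding outputs, which encoder 1 and the receiver both know.

*c) Encoding.* Encoder 1 knows the input of encoder 2, so it can produce any compatible output. A counter in $[0:m-1]$, initially zero, records the sum of the levels of all past output blocks. Each frame proceeds as follows.

1. Both encoders read $b$ bits from stream 0. These specify the counter's value at the end of the frame. Encoder 2 thus knows its net change $\sigma$ over the frame. Put $k_K=Kt+\Delta\sigma$.
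2. In block $j\in[1:K]$, both encoders extend a string $w$, initially empty, to length $k_j$ with bits from stream 0. Encoder 2 sends $u(w)$.
3. If $j<K$, encoder 1 reads $b$ bits from stream 1 as the next counter value. If $j=K$, it uses the value from step 1. Let $\ell$ be the resulting increment.
4. Encoder 1 reads $n(\ell)$ further bits from stream 1. They select the output from $\mathcal N(u(w),\ell)$ if $j<K$, and from $\mathcal D_w$ if $j=K$.

Steps 2–4 are repeated in each block. The outputs are admissible because the counter stays in $[0:m-1]$.

*d) Zero-error decoding.* The receiver computes every level, and hence every counter value. At the end of the frame it forms $\Lambda$, which contains the true string $w$. The last output belongs to exactly one of the sets $\mathcal D_w$, and so identifies $w$. The receiver then knows all inputs of encoder 2, and inverts the selections made in step 4.

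*e) Rates.* After $J$ blocks, the number of bits read from stream 0 differs from $J(t+b/K)$ by at most $t/2+b+\sqrt L\le LR_0$. Since $t+b/K\ge LR_0+1$, condition (4) holds with $h_0=R_0$.

Among any $r$ consecutive blocks, at most $r/K+1$ end a frame, and the levels sum to less than $m$. By (12), these blocks read at least

$$
r\big(Lg-at-O(1)\big)-\Big(\frac rK+1\Big)b-\sqrt L\ \ge\ r\Big(LR_1-\frac{(1-a)b}K-O(1)\Big)-b-\sqrt L
$$

bits from stream 1. As $b\le\frac12\log L$, this proves Theorem 2(1). ∎

## IV. Distributed State Estimation near the Boundary

### A. Problem Formulation

We use the scalar plant model of [1, Sec. V]. For $i=0,1$, let

$$
X^i(k+1)=\lambda_iX^i(k)+V^i(k),\qquad\lambda_i=2^{h_i}>1,
$$

where $X^i(0)$ and $V^i(k)$ take arbitrary values in $[-1,1]$. Measurements are exact. The channel inputs and the estimate are

$$
S(k)=\gamma^1\big(k,X^0(0{:}k),X^1(0{:}k)\big),\quad U(k)=\gamma^2\big(k,X^0(0{:}k)\big),\quad\hat X(k)=\delta\big(k,Y(0{:}k)\big).
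$$

As in [1], there is no channel feedback. The maps $\gamma^1,\gamma^2,\delta$ are otherwise unrestricted, and may depend on $h=(h_0,h_1)$.

**Definition 2 (Optimal Errors).** For a coder-estimator tuple, let $E_i$ be the supremum of $|X^i(k)-\hat X^i(k)|$ over all times, initial states and disturbances. Taking infima over tuples for which both $E_i$ are finite, put

$$
D_0(h)=\inf E_0,\qquad D(h)=\inf\max(E_0,E_1).
$$

Clearly $D\ge D_0$. A lower bound on $D_0$ holds however large a finite error is tolerated for plant 1.

### B. Main Result

**Theorem 3.** *Consider a finite noiseless two-user MAC and a weight $a\in(0,1)$ with $R_0,R_1>0$.*

1. *Suppose $a$ is dispersive. If $h\to(R_0,R_1)$ with $\varepsilon:=g-ah_0-h_1>0$, then*
$$
\log D_0(h)\ge\Big(\frac{(1-a)R_0}2-o(1)\Big)\frac1\varepsilon\log\frac1\varepsilon. \tag{13}
$$
*Along $h=(R_0,R_1-\varepsilon)$, the bound (13) is an asymptotic equality, and $\log D(h)=\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$.*
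2. *If $a$ is not dispersive, then $\log D(R_0,R_1-\varepsilon)=O(1/\varepsilon)$.*

*Proof.* See Section IV-C. ∎

**Remark 2.** The lower bound also applies to the three-plant setting of [1], since the state of plant 2 may remain zero. Suppose $a$ is dispersive and $z\in\operatorname{int}\mathcal C_0$. By convexity [1, Thm. 1], the vector $(1-\eta)(R_0,R_1,0)+\eta z$ is interior, at distance $\Theta(\eta)$ from the boundary. Bounded errors are therefore attainable, but for scalar plants every bound is at least $2^{c\eta^{-1}\log\eta^{-1}}$ when $\eta$ is small. Thus [1, Thm. 3] cannot be supplemented by an error guarantee that is polynomial, or even exponential, in the reciprocal distance to the boundary.

### C. Proof of Theorem 3

#### 1) Necessity Proof

Fix an integer $K\ge1$ and $0<\theta<(1-a)/2$. Set

$$
L=\Big\lfloor\frac{\theta\log(1/\varepsilon)}{(K+1)\varepsilon}\Big\rfloor,\qquad n=(K+1)L.
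$$

Suppose that some tuple has $E_1<\infty$ and $E_0\le\frac12\lambda_0^{KL-2}$. We derive a contradiction for small $\varepsilon$.

Let $N_i=\lfloor(\lambda_i^L-1)/2\rfloor$, so that $\log N_i\ge Lh_i-2$ for large $L$. Choose independent messages $M^i_j$, $j\ge0$, uniformly from $[0:N_i-1]$. Put $X^i(0)=0$ and $V^i(jL)=M^i_j/N_i$, and set all other disturbances to zero.

If two message sequences for plant $i$ first differ at index $j$, then their states at time $k>jL$ differ by at least

$$
\lambda_i^{k-1-jL}\Big(\frac1{N_i}-\frac1{\lambda_i^L-1}\Big)>\lambda_i^{k-1-(j+1)L}. \tag{14}
$$

Let block $j$ occupy the times $[jL:(j+1)L-1]$. For $i=0$, the right side of (14) is at least $2E_0$ at the end of block $j+K$. The outputs up to that time therefore determine $M^0_0,\dots,M^0_j$. By causality, they determine the inputs of sensor 2 in block $j$.

Divide time into windows of length $n$. Let $\mathbf U_w,\mathbf Y_w$ be the inputs of sensor 2 and the outputs in window $w$. Conditionally on each value of the earlier outputs $\mathbf Y_{<w}$, this pair satisfies the hypothesis of Theorem 1.

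Let $\mathbf M$ collect the messages of plant 0 in the first $T$ windows. It determines $\mathbf U_1,\dots,\mathbf U_T$. The chain rule and (5) give

$$
\begin{aligned}
aH(\mathbf Y_{1:T})+(1-a)H(\mathbf Y_{1:T}|\mathbf M)
&\le\sum_{w=1}^T\big[aH(\mathbf Y_w|\mathbf Y_{<w})+(1-a)H(\mathbf Y_w|\mathbf U_w,\mathbf Y_{<w})\big]\\
&\le T\big[ng-(1-a)(\tfrac12\log L-\log\log L)+C\big].
\end{aligned} \tag{15}
$$

Both errors are finite. By (14), $\mathbf Y_{1:T}$ therefore determines the messages of both plants in all but the last $J$ blocks, where $J$ does not depend on $T$. The left side of (15) is thus at least

$$
\big(T(K+1)-J\big)(a\log N_0+\log N_1)\ge\big(T(K+1)-J\big)\big(L(g-\varepsilon)-4\big).
$$

Dividing by $T$ and letting $T\to\infty$, we find

$$
n\varepsilon+4(K+1)\ge(1-a)\big(\tfrac12\log L-\log\log L\big)-C.
$$

The left side is at most $\theta\log(1/\varepsilon)+O(1)$. The right side is $\big(\frac{1-a}2+o(1)\big)\log(1/\varepsilon)$. This is the required contradiction.

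Hence $\log D_0(h)\ge h_0(KL-2)-1$ for small $\varepsilon$, and

$$
\liminf\frac{\varepsilon\log D_0(h)}{\log(1/\varepsilon)}\ge\frac{K}{K+1}\,\theta R_0.
$$

Letting $K\to\infty$ and $\theta\uparrow(1-a)/2$ proves (13).

#### 2) Sufficiency Proof

Suppose a zero-error streaming code sustains $h$, with $h_i\le R_i$. We generate its bits with an adaptive quantizer.

At the start of block $j$, the sensors that see plant $i$ hold an interval $I_j$ containing $X^i(jL)$, beginning with $I_0=[-1,1]$. Whenever the code requests a bit from stream $i$, they bisect the interval and report the half containing the state, breaking ties by a fixed rule. They then propagate the interval through $L$ steps of the dynamics. Both sensors generate the same stream 0.

If $n_j$ bits are read in block $j$, then

$$
|I_{j+1}|\le\lambda_i^L2^{-n_j}|I_j|+2L\lambda_i^L. \tag{16}
$$

By (4), any product of $r$ consecutive factors $\lambda_i^L2^{-n_j}$ is at most $2^{-r+2LR_i}$. Summing the geometric series gives $|I_j|\le4L\,2^{3LR_i}$.

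The receiver knows the interval at the start of each frame. It propagates the midpoint until the next frame, which gives

$$
E_i\le\lambda_i^{KL}\big(2L\,2^{3LR_i}+KL\big)\le(K+2)L\,2^{(K+3)LR_i}. \tag{17}
$$

If $a$ is dispersive, fix $K\ge2$ and $\theta>(1-a)/2$, and take $L=\lceil\theta\log(1/\varepsilon)/(K\varepsilon)\rceil$. For small $\varepsilon$, the code of Theorem 2(1) sustains $(R_0,R_1-\varepsilon)$. By (17),

$$
\log E_i\le\big(1+3/K+o(1)\big)\,\theta R_i\,\varepsilon^{-1}\log\varepsilon^{-1},\qquad i=0,1.
$$

Letting $K\to\infty$ and $\theta\downarrow(1-a)/2$ completes part 1. For part 2, apply Theorem 2(2) and (17) with $L=\lceil C/\varepsilon\rceil$. ∎

## V. Example: The Binary Adder Channel (BAC)

### A. The Boundary with One Private Message

For the BAC, $\mathcal Y_0=\{0,1\}$ and $\mathcal Y_1=\{1,2\}$. Fix $h_0\in(1/2,2/3)$, and put

$$
a=\log\frac{h_0}{1-h_0},\qquad q=\Big(\frac{h_0}2,\,1-h_0,\,\frac{h_0}2\Big),\qquad\nu=(h_0,\,1-h_0,\,h_0).
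$$

Then $a\in(0,1)$, and the first identity in (2) holds with right side $-\log(1-h_0)$. By Gibbs' inequality, this number is an upper bound on $F$. It is attained by uniform $U$ and $P(y|u)=\nu(y)$.

Hence $(R_0,R_1)=(h_0,H_b(h_0))$ and $\iota=(1,0,1)$. Both input letters are dispersive, so $a$ is dispersive.

We also have the counting bounds $h_1\le1$ and $h_0+h_1\le\log3$. The points $(0,1)$ and $(\log3,0)$ are achievable, so by convexity the boundary is

$$
\varphi(h_0)=\begin{cases}1,&0\le h_0\le1/2,\\ H_b(h_0),&1/2\le h_0\le2/3,\\ \log3-h_0,&2/3\le h_0\le\log3.\end{cases}
$$

### B. Application to the State Estimation Problem

**Theorem 4.** *For the BAC, fix $h_0$ and let $h=(h_0,\varphi(h_0)-\varepsilon)$ with $\varepsilon\downarrow0$.*

1. *If $1/2<h_0<2/3$, then (1) holds for both $D(h)$ and $D_0(h)$.*
2. *If $0<h_0<1/2$ or $2/3<h_0<\log3$, then $D(h)\le\varepsilon^{-O(1)}$.*

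*Proof.* Part 2 is proved in Appendix C. In part 1, the claim for $D_0$ is Theorem 3, so it remains to reduce the error for plant 1.

Call $\{k:y_k\ne1\}$ the *pattern* of $y$. Each $\mathcal Y_u$ contains exactly one word with each pattern, and $\iota(y)$ is the size of that pattern. We may therefore index $\mathcal N(u,\ell)$ by patterns, independently of $u$.

With this indexing, the receiver recovers stream 1 at the end of every block. Thus (17) applies to plant 1 with $K$ replaced by 1, giving $E_1\le3L\,2^{4LR_1}$. For large $K$, this is below the bound on $E_0$. ∎

**Remark 3 (Block codes).** On the arc, ordinary block codes are optimal up to a constant factor in $\log D$. Take a random binary generator matrix with $k=\lceil nh_0\rceil+1$ rows and $n$ columns. Any $k+1$ columns have rank $k$ with probability at least $1/2$. For some matrix, at least

$$
\tfrac12\binom n{k+1}=2^{nH_b(h_0)-O(\log n)}
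$$

patterns therefore reveal the codeword of sensor 2. Sensor 1 sends its message by choosing among them.

For a suitable $n=O(\varepsilon^{-1}\log\varepsilon^{-1})$, message $i$ takes at least $2^{nh_i+1}$ values. The recursion (16) then gives errors $2^{O(n)}$. No redesign of the block architecture in [1] can improve on this order of the exponent.

**Remark 4 (Two private plants).** The phenomenon does not require a common plant. The switching channel [11] outputs $U$ if $S=1$ and an erasure if $S=0$. After relabelling, it has the same sets $\mathcal Y_u$ as the BAC.

Give sensors 2 and 1 private scalar plants of entropies $r\in(1/2,2/3)$ and $H_b(r)-\varepsilon$, respectively. Revealing the plant of sensor 2 to sensor 1 can only help, so (13) applies. The code of Remark 3 also applies, because sensor 1 can now choose the pattern without knowing $U$. The optimal error is again $2^{\Theta(\varepsilon^{-1}\log\varepsilon^{-1})}$.

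## VI. Conclusion

The zero-error capacity region decides whether bounded estimation is possible, but the distance to its boundary says little about the size of the bound. For one common and one private scalar plant on the BAC, a gap $\varepsilon$ permits polynomial errors along the flat sides and forces errors $(1/\varepsilon)^{\Theta(1/\varepsilon)}$ along the arc. For general finite noiseless MACs in this setting, with positive rates and supporting slope in $(-1,0)$, dispersiveness is exactly the condition for the latter growth.

Three questions are left open:

- the growth at the two junctions $h_0=1/2$ and $h_0=2/3$ of the BAC boundary;
- the exact constant for vector plants with modes of different speeds;
- the improvement available from channel feedback, which the proof of (15) excludes.

## Appendix A: Proof of Lemma 1

The conditional entropy $H(Y|U)$ is concave in the joint law, and $H(Y)$ is strictly concave in the output law. Hence all maximizers share one output law $q$.

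Let $P$ be a maximizer, and let $P'\in\mathcal P$ have output law $q'$. For $s\in[0,1]$, concavity gives

$$
aH\big((1-s)q+sq'\big)+(1-a)\big[(1-s)H_P(Y|U)+sH_{P'}(Y|U)\big]\le g,
$$

with equality at $s=0$. If $q'$ charged a zero of $q$, the right derivative at zero would be $+\infty$. Thus $q$ is positive on $\mathcal Y$. Differentiating and using (2), we obtain

$$
H_{P'}(Y|U)\le\mathbb E_{P'}\log\frac1{\nu(Y)}, \tag{18}
$$

with equality for $P'=P$.

Put $z_u=\nu(\mathcal Y_u)$. Taking $P'$ concentrated on the input $u$, with output law $\nu/z_u$, gives $z_u\le1$. Equality for $P$ reads

$$
\sum_up(u)\Big[\sum_yP(y|u)\log\frac{P(y|u)}{\nu(y)/z_u}+\log\frac1{z_u}\Big]=0.
$$

Both terms in the bracket are nonnegative. So $z_u=1$ and $P(\cdot|u)=\nu$ on $\mathcal Y_u$ whenever $p(u)>0$. Consequently $q(y)=\nu(y)\,p\{u:y\in\mathcal Y_u\}$. Together with (2), this gives (3). ∎

## Appendix B: Proof of Theorem 2(2)

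Choose a maximizer whose marginal $p$ uses no dispersive letter. For $u\in(\operatorname{supp}p)^L$, write $\iota(u)$ for the constant value of $\iota$ on $\mathcal Y_u$. By (3), $|\mathcal Y_u|=2^{Lg-a\iota(u)}$. Define

$$
\mathcal T_\ell=\{u\in(\operatorname{supp}p)^L:\ \Delta\ell\le\iota(u)-LR_0<\Delta(\ell+1)\}.
$$

If $\iota(U)$ is constant, take $\Delta=m=1$ and $b=0$. Otherwise, take $\Delta$ from Lemma 2(2) with $B=1$, and define $b,m$ as in Section III-C. In both cases, $p(\mathcal T_\ell)\ge1/(2\Delta m)$ for $|\ell|<m$.

For each such $\ell$, put $k(\ell)=\lceil LR_0\rceil+1+\Delta\ell-b$. Draw $2^{k(\ell)+1}$ independent words from $p$ conditioned on $\mathcal T_\ell$. By (3), an output of any one word has expected load at most

$$
1+2^{k(\ell)+1}\cdot2\Delta m\cdot2^{-LR_0-\Delta\ell}\le1+16\Delta.
$$

For some draw, half the words therefore have average load at most $2(1+16\Delta)$. Keep these $2^{k(\ell)}$ words. The argument leading to (12) gives them disjoint output sets of size at least $2^{LR_1-a\Delta\ell-O(1)}$.

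In each block, $b$ bits of stream 0 specify the next counter value, and hence the increment $\ell$. A further $k(\ell)$ bits select the word, and stream 1 selects an output from its set. The receiver finds $\ell$ from $\iota(y)$ and then decodes both selections.

The increments over any $r$ consecutive blocks sum to less than $m$ in magnitude. These blocks therefore read at least $r(LR_0+1)-\sqrt L$ bits from stream 0, and at least $r(LR_1-O(1))-\sqrt L$ bits from stream 1. ∎

## Appendix C: Proof of Theorem 4(2)

It suffices to find zero-error block codes of length $n=\lceil C\log(1/\varepsilon)\rceil$ with message sets of sizes $M_i\ge2^{n(h_i+\varepsilon/3)}$. Dividing the interval into $M_i$ parts in each block, as in (16), keeps its length at most $2n\lambda_i^n/(1-2^{-n\varepsilon/3})$. The errors are then $2^{O(n)}/\varepsilon=\varepsilon^{-O(1)}$.

*Case $h_0<1/2$.* Draw a random binary generator matrix with $k=\lceil n(h_0+\varepsilon/3)\rceil$ rows. A uniformly random pattern has size at least $n(h_0+1/2)/2$, except with exponentially small probability. A set of $j$ columns fails to have rank $k$ with probability at most $2^{k-j}$. For some matrix, the number of patterns that reveal the codeword is therefore

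$$
M_1\ge(1-2^{-cn})2^n.
$$

*Case $h_0>2/3$.* Draw $M_0=\lceil2^{n(h_0+\varepsilon/3)}\rceil$ independent uniform binary words. Let $j(y)$ be the size of the pattern of $y$, and give $y$ the weight $2^{j(y)}3^{-n}$. These weights sum to 1 on each $\mathcal Y_u$.

Call $y$ *typical* if $j(y)\le n(h_0+2/3)/2$. Within each $\mathcal Y_u$, the typical outputs have total weight at least $1-2^{-cn}$. The load of a typical output is binomial, with exponentially large mean $M_02^{-j(y)}$. For small $c>0$, Chernoff's bound and a union bound give a codebook in which every such load is at most $1+2^{-cn}$ times its mean.

The product of weight and load is then at most $(1+2^{-cn})M_03^{-n}$ for each typical output. Any $r$ codewords thus have at least $r(1-2^{1-cn})3^n/M_0$ outputs together. Hall's theorem gives disjoint output sets of size

$$
M_1=\big\lfloor(1-2^{1-cn})3^n/M_0\big\rfloor.
$$

In both cases, $M_1\ge(1-2^{-c'n})2^{n(h_1+2\varepsilon/3)}$ for small $\varepsilon$, with $c'>0$ depending only on $h_0$. Choose $C$ so that $2^{-c'n}\le\varepsilon^2$. Then $M_1\ge2^{n(h_1+\varepsilon/3)}$ for small $\varepsilon$, as required. ∎
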